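# Optimal Contracts for Federated Learning and Unlearning by Pairwise Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—A server that buys data for federated learning must price both the training and the possibility that users later revoke their data. The main theorem of Ding, Sun, Wei, and Berry states that the optimal data sizes for $J$ user types are unique, fall into $2^{J-1}$ cases, and are computed by an algorithm that merges adjacent types. We give a short, self-contained proof built on one algebraic identity: when two adjacent types are out of order, averaging their unequal data sizes keeps the payment fixed and strictly lowers the accuracy loss. One induction then yields existence, uniqueness, and the correctness of merging, without multipliers, convex hulls, compactness, or calculus. We also show that the theorem is false as printed, because one step of its pseudocode is wrong and tied types need a specific order. We correct both points and prove all of its conclusions with no added restriction on the parameters.

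## 1 Introduction

### 1.1 Background and Motivations

Federated unlearning lets a user withdraw the influence of his data from a jointly trained model. Training and unlearning are both costly, and each user's costs are private. Ding et al. [1] model the resulting interaction as a four-stage game. In its first stage, the server designs a contract for $J$ user types under $J^2$ constraints.

Their main result [1, Theorem 1] makes three assertions. The optimal data sizes are unique, they fall into $2^{J-1}$ cases, and they are computed by [1, Algorithm 2]. The authors explain this algorithm as a linear-time greedy merging of adjacent types. They reach the theorem through a characterization of all feasible contracts, a formula for the optimal rewards, and two special cases.

Merging is easy to describe, but its usual justifications introduce extra objects, such as multipliers, a convex hull, or an optimal solution to perturb. This leads to our first question.

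**Question 1.** *Can a merge be justified by a single calculation on two types?*

A proof must also cover every input. However, the pseudocode in [1] does not always carry out the merging that the text describes. Moreover, two types with different private costs can have the same aggregated cost, and then the constraints do not order their data sizes.

**Question 2.** *What must be corrected for the theorem to hold for all parameters?*

### 1.2 Contributions

- *A proof by one identity.* We justify each merge by an exact formula for the gain from averaging (Lemma 2). Appendices A–C contain the whole proof, starting from the original contract problem and using no outside result.
- *The full theorem.* We obtain uniqueness, the $2^{J-1}$ cases, correctness of merging in any order, and linear running time (Theorem 1). The unlearning-forbidden result [1, Theorem 2] follows by substitution.
- *Two necessary corrections.* We give model instances where the printed algorithm returns infeasible data sizes, and where an arbitrary order of tied types is suboptimal. A tie-breaking rule and a change to one step make the original algorithm correct (Proposition 1).

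### 1.3 Related Work

The merging rule is the classical *pool-adjacent-violators algorithm* of isotonic regression (e.g., [2], [3]). Its linear-time implementation [4] and its extension to separable convex objectives [5] are known. The reduced objective (4) below also appears in inventory theory (e.g., [6]). We claim none of these as new.

Existing correctness proofs use Kuhn–Tucker conditions (e.g., [7]), convex minorants (e.g., [3]), or level sets (e.g., [8]). More recently, Hu et al. [9] simplified the proof for proper losses through a certificate called the omnigap. In mechanism design, the same pooling is called ironing (e.g., [10], [11], [12]). Our elimination of rewards is the standard screening argument (e.g., [13]). Our treatment of ties truncates unconstrained optima, which is also a known device (e.g., [14]).

The closest proof to ours is the classical exchange argument, used for contracts in [15], for example. It shows that an optimum pools any out-of-order pair and then reduces the number of types. We keep this induction and replace its exchange step by an identity. Replacing two values by a weighted mean is familiar from least squares, and the identity is a two-term case of the Binet–Cauchy formula. Our observation is that the payment-preserving mean settles the exchange step for this objective with no case analysis.

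Section 2 states the problem, and Sections 3 and 4 solve it in the two unlearning scenarios. Section 5 gives the counterexamples and compares proofs. Section 6 concludes.

## 2 System Model

### 2.1 Server's Contract Problem

A contract offers each type $j\in\{1,\dots,J\}$ an item $(d_j,r_j)$, consisting of a data size $d_j>0$ and a learning reward $r_j$. It is *feasible* if it satisfies individual rationality (IR) and incentive compatibility (IC).

**Problem 1.**

$$
\begin{aligned}
\min\quad & W(\boldsymbol d,\boldsymbol r)\triangleq\sum_{j=1}^J\Big(\frac{A_j}{d_j}+c_jd_j+w_jr_j\Big)\\
\text{s.t.}\quad & r_j-\pi_jd_j\ge 0,\quad\forall j, &&\text{(IR)}\\
& r_j-\pi_jd_j\ge r_m-\pi_jd_m,\quad\forall j,m. &&\text{(IC)}
\end{aligned}\tag{1}
$$

This is [1, Problem 2] with each type-$j$ constraint divided by $1-p_j>0$, where

$$
\begin{aligned}
A_j&=\frac{\varrho I_j(1-p_j+p_jq_j)}{T}, & c_j&=\gamma I_jp_jq_j\big(\alpha\theta_j+\xi_j\mathbb E[\ell_j]\big),\\
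w_j&=\gamma I_j(1-p_j), & \pi_j&=\xi_j\mathbb E[\ell_j]+\frac{\theta_jT}{1-p_j}+\alpha\theta_j,
\end{aligned}\tag{2}
$$

and $\alpha=\lambda\sum_m I_mp_m(1-q_m)\mathbb E[\ell_m^2]$. Type $j$ has $I_j$ users, training cost $\theta_j$, privacy cost $\xi_j$, training loss $\ell_j$, revocation rate $p_j$, and retention rate $q_j$. There are $T$ learning rounds, and $\varrho,\gamma,\lambda$ are model coefficients. Our proofs use only that $A_j,w_j,\pi_j>0$ and $c_j\ge0$.

### 2.2 Ordering of User Types

Throughout, "ascending" and "descending" allow equality. Let $C_j\triangleq c_j+w_j\pi_j$. As in [1], we index the types so that $\pi_1\le\dots\le\pi_J$. We add one convention: **types with equal $\pi_j$ are listed in descending order of $A_j/C_j$.**

Let $N_j\triangleq w_1+\dots+w_j$ and $N_0=\pi_0=0$. The metric $B_j$ of [1] is

$$
B_j\triangleq C_j+N_{j-1}(\pi_j-\pi_{j-1})=c_j+N_j\pi_j-N_{j-1}\pi_{j-1}>0.\tag{3}
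$$

Finally, define

$$
F(\boldsymbol d)\triangleq\sum_{j=1}^J\Big(\frac{A_j}{d_j}+B_jd_j\Big),\qquad
\mathcal D\triangleq\{\boldsymbol d:d_1\ge\dots\ge d_J>0\}.\tag{4}
$$

## 3 Optimal Contract in Unlearning-Allowed Scenario

We eliminate the rewards in Section 3.1, find the data sizes in Section 3.2, and return to the original pseudocode in Section 3.3.

### 3.1 Optimal Rewards

**Lemma 1.**

*a) For $\boldsymbol d\in\mathcal D$, with $d_{J+1}=0$, the rewards*

$$
r_j^*(\boldsymbol d)=\sum_{m=j}^J\pi_m(d_m-d_{m+1})\tag{5}
$$

*give a feasible contract of cost $F(\boldsymbol d)$. All other feasible rewards for $\boldsymbol d$ cost strictly more.*

*b) A feasible contract with $\boldsymbol d\notin\mathcal D$ costs strictly more than some feasible contract whose data sizes lie in $\mathcal D$.*

Appendix A proves Lemma 1. Part b) is needed only when some $\pi_j$ coincide. The lemma leaves us to minimize $F$ over $\mathcal D$, where $\sum_jA_j/d_j$ is the accuracy loss and $\sum_jB_jd_j$ is the weighted payment.

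### 3.2 Optimal Data Sizes

The next lemma is the key step.

**Lemma 2 (Averaging).** *Let $a,b,a',b'>0$ satisfy $a/b\le a'/b'$, and let $x>y>0$. Define $z\in(y,x)$ by $(b+b')z=bx+b'y$. Then*

$$
\frac ax+\frac{a'}y-\frac{a+a'}z=\frac{(x-y)(a'bx-ab'y)}{xy\,(bx+b'y)}>0.\tag{6}
$$

Appendix B verifies the identity. To interpret it, suppose that $A_j/B_j\le A_{j+1}/B_{j+1}$ but $d_j>d_{j+1}$. Asking both types for the common size $z$ keeps the data sizes in order, costs the same payment, and gives a strictly smaller accuracy loss. The server can therefore treat the two types as one.

A *block* is a nonempty set $K$ of consecutive types, and its *ratio* is

$$
R(K)\triangleq\frac{\sum_{j\in K}A_j}{\sum_{j\in K}B_j}.
$$

A *merge* joins a block $K$ to its right neighbor $K'$ and is allowed when $R(K)\le R(K')$. A *merging sequence* starts from the $J$ singletons, performs allowed merges in any order, and ends with blocks whose ratios are descending. Algorithm 1 is the standard stack implementation.

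> **Algorithm 1: Merging adjacent types**
>
> **Input:** $\{(A_j,B_j)\}$, indexed as in Section 2.2.
>
> 1. Start with an empty stack. Store each block as its endpoints and its two sums.
> 2. For $j=1,\dots,J$: push $\{j\}$, and then merge the top two blocks for as long as this is allowed.
> 3. For each block $K$ on the stack and each $j\in K$, output $d_j^*=\sqrt{R(K)}$.

**Theorem 1.**

*a) Problem 1 has a unique optimal contract $(\boldsymbol d^*,\boldsymbol r^*(\boldsymbol d^*))$. For every merging sequence and each of its final blocks $K$,*

$$
d_j^*=\sqrt{R(K)},\qquad j\in K.\tag{7}
$$

*b) Algorithm 1 computes $\boldsymbol d^*$ in $\mathcal O(J)$ operations.*

*c) Call the partition of the types into maximal blocks of equal $d_j^*$ the case of $\boldsymbol d^*$. Formula (7) holds on these blocks. As $\{(A_j,B_j)\}$ ranges over positive values, exactly $2^{J-1}$ cases occur.*

Appendix C proves Theorem 1 by applying Lemma 2 once per merge. The lemma improves any vector that separates the two merged types, whether or not that vector is optimal. Hence we need no prior proof that an optimum exists or is unique.

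### 3.3 Correction of the Original Algorithm

Call a pair $i<m$ an *inversion* if $A_i/B_i<A_m/B_m$. In our notation, [1, Algorithm 2] assigns $\sqrt{A_j/B_j}$ to each type that belongs to no inversion. It groups the other types into maximal runs of consecutive indices. On each run $S$, it takes the *shortest* nonempty prefix $P$ with $R(P)\ge R(S)$, assigns $\sqrt{R(P)}$ to the types in $P$, and repeats on $S\setminus P$.

This choice of prefix can fail (Section 5.1), and the following change repairs it.

**Proposition 1.** *If $P$ is instead chosen as a nonempty prefix of $S$ with the largest ratio, then [1, Algorithm 2] outputs $\boldsymbol d^*$ for every input indexed as in Section 2.2.*

Appendix D proves this by showing that the corrected algorithm's blocks come from a merging sequence.

## 4 Optimal Contract in Unlearning-Forbidden Scenario

When revocation is forbidden, the server's problem [1, Problem 3] is Problem 1 with

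$$
A_j=\frac{\varrho I'_j}{T},\qquad c_j=0,\qquad w_j=\gamma I'_j,\qquad \pi_j=\Pi_j\triangleq\theta_jT+\xi'_j\mathbb E[\ell'_j],
$$

where primes mark the parameters of this scenario. Here $A_j/C_j=\varrho/(\gamma T\Pi_j)$, so every order of tied types satisfies our convention. Theorem 1 therefore gives [1, Theorem 2], with the corrected algorithm.

**Corollary 1.** *With the types in ascending order of $\Pi_j$, the unique optimal contract in the unlearning-forbidden scenario is given by (5) and (7).*

## 5 Examples and Comparison

### 5.1 Necessity of the Corrections

(i) *Choice of prefix.* Take $p_j=0$, $\varrho=T=\gamma=1$, and

$$
(I_1,\dots,I_5)=(100,14,18,1,17),\qquad \pi_j=\frac{j}{I_1+\dots+I_j}.
$$

These $\pi_j$ are strictly increasing, and they arise from $\theta_j=\xi_j\mathbb E[\ell_j]=\pi_j/2$. By (2) and (3), $A_j=I_j$ and $B_j=1$. The inversions $(2,3)$, $(2,5)$, and $(4,5)$ link types 2–5 into one run.

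The printed algorithm splits off type 2 because $14\ge50/4$, and then type 3 because $18\ge36/3$. It pools the last two types and returns

$$
(10,\sqrt{14},\sqrt{18},3,3).
$$

Since $\pi_2<\pi_3$ and $d_2<d_3$, no rewards make this output feasible, by (9) in Appendix A. Algorithm 1 returns the optimum $(10,4,4,3,3)$.

(ii) *Order of tied types.* Take $J=2$, $(p_1,p_2)=(0,\tfrac12)$, $(\theta_1,\theta_2)=(2,1)$, and $\varrho=T=\gamma=I_j=q_j=\xi_j=\mathbb E[\ell_j]=1$. Then $\pi_1=\pi_2=3$, $A_1=A_2=1$, and $(B_1,B_2)=(3,2)$.

This indexing is permitted in [1] but violates our convention. It leads to pooling, at cost $2\sqrt{10}>6.32$. The contract with $\boldsymbol d=(1/\sqrt3,1/\sqrt2)$ and $\boldsymbol r=3\boldsymbol d$ is feasible and costs only $2\sqrt3+2\sqrt2<6.30$.

### 5.2 Comparison with Existing Proofs

The proofs in [1] are deferred to a technical report that we have not seen. Relative to its sequence of statements, we need neither the full characterization of feasible contracts [1, Lemma 1] nor the all-dependent special case [1, Proposition 5].

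Applying a general method to Problem 1 first requires a reduction such as Lemma 1. Table 1 lists what each method must then establish.

**Table 1. Ways to prove that merging is optimal**

| Method | Auxiliary object | Remaining steps |
|---|---|---|
| Kuhn–Tucker [7] | Multipliers | Their signs after merging, sufficiency of the conditions, uniqueness |
| Minorant or ironing [3], [10] | Hull of cumulative sums | Merging finds the hull, the ironed objective is a bound, the bound is attained |
| Level sets [8], [12] | One threshold problem per level | Integral representation, monotone choice of thresholds, link to merging |
| Omnigap [9] | A certificate | The output satisfies it, and it implies optimality |
| Exchange [15] | An optimal solution | Existence, uniqueness, pooling by cases on the two unconstrained optima, induction |
| This paper | One weighted mean | Identity (6), induction |

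The saving is smallest against the exchange argument, whose induction we share. The other methods also cover wider classes of objectives, whereas (6) uses the form $A/d+Bd$ of this theorem.

## 6 Conclusion

We proved the optimal contract theorem for federated learning and unlearning from a single averaging identity. The printed statement needs a corrected prefix choice and a rule for ties. With these corrections, uniqueness, the count of cases, and the correctness of the algorithm hold for all parameters, and the stack implementation runs in linear time.

## Appendix A: Proof of Lemma 1

a) Add the null item $(d_{J+1},r_{J+1})=(0,0)$, so that IR becomes IC against this item. For $1\le j\le J$, put

$$
s_j=(r_j-r_{j+1})-\pi_j(d_j-d_{j+1}).
$$

In $\sum_jN_js_j$, the coefficient of $r_j$ is $w_j$, and that of $d_j$ is $c_j-B_j$ by (3). Thus

$$
W(\boldsymbol d,\boldsymbol r)=F(\boldsymbol d)+\sum_{j=1}^JN_js_j.\tag{8}
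$$

Feasibility gives $s_j\ge0$, and all $s_j$ vanish exactly when $\boldsymbol r=\boldsymbol r^*(\boldsymbol d)$.

Under $\boldsymbol r^*(\boldsymbol d)$, type $j$'s payoff from item $m$ minus its payoff from item $m+1$ is $(\pi_m-\pi_j)(d_m-d_{m+1})$. This is nonpositive for $m<j$ and nonnegative for $m\ge j$. So item $j$ is a best choice among all $J+1$ items, and these rewards are feasible.

b) Adding the two IC constraints between types $j$ and $m$ gives

$$
(\pi_m-\pi_j)(d_j-d_m)\ge0.\tag{9}
$$

If the $\pi_j$ are distinct, then every feasible contract has $\boldsymbol d\in\mathcal D$ and there is nothing to prove.

In general, group the types into classes of equal $\pi_j$. By IC, the types in a class with value $\pi$ have a common payoff $u$, so their items span a segment of the line $r=u+\pi d$. Along this line, type $j$ costs the server

$$
\frac{A_j}d+C_jd+w_ju=\Big(\sqrt{A_j/d}-\sqrt{C_jd}\Big)^2+\text{constant}.
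$$

Its unique cheapest point on the segment is the one whose data size is nearest to $\sqrt{A_j/C_j}$. Move every type's item to that point.

No type's own payoff changes, and each new item is a convex combination of old items, so the contract stays feasible. The new data sizes descend within each class by our convention, and across classes by (9). Since $\boldsymbol d\notin\mathcal D$, some item has moved, so the cost has strictly decreased. ∎

## Appendix B: Proof of Lemma 2

Multiplying the left side of (6) by $xy(bx+b'y)$ gives

$$
\begin{aligned}
(ay+a'x)(bx+b'y)-(a+a')(b+b')xy&=a'bx^2-(a'b+ab')xy+ab'y^2\\
&=(x-y)(a'bx-ab'y).
\end{aligned}
$$

Both factors are positive, because $x>y>0$ and $a'b\ge ab'>0$. ∎

## Appendix C: Proof of Theorem 1

a) Merging sequences exist: while the ratios are not descending, some merge is allowed, and each merge removes a block. By Lemma 1, it suffices to show that, for any positive $\{(A_j,B_j)\}$ and any merging sequence, the vector $\boldsymbol d^*$ in (7) is the unique minimizer of $F$ on $\mathcal D$. We use induction on the number of merges.

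If there are none, the numbers $d_j^*=\sqrt{A_j/B_j}$ are descending. By the AM–GM inequality, each uniquely minimizes its own term $A_j/d_j+B_jd_j$.

Otherwise, the first merge joins two types $j,j+1$ with $A_j/B_j\le A_{j+1}/B_{j+1}$. Let

$$
\mathcal D'=\{\boldsymbol d\in\mathcal D:d_j=d_{j+1}\}.
$$

Minimizing $F$ on $\mathcal D'$ is the same problem with $J-1$ types, one of which has parameters $(A_j+A_{j+1},B_j+B_{j+1})$. The remaining merges form a merging sequence for that problem. By induction, $\boldsymbol d^*$ is the unique minimizer on $\mathcal D'$.

For any $\boldsymbol d\in\mathcal D\setminus\mathcal D'$, replace both $d_j$ and $d_{j+1}$ by

$$
z=\frac{B_jd_j+B_{j+1}d_{j+1}}{B_j+B_{j+1}}.
$$

Since $d_{j+1}<z<d_j$, the resulting vector $\boldsymbol d'$ lies in $\mathcal D'$. The linear part of $F$ is unchanged, so Lemma 2 gives $F(\boldsymbol d)>F(\boldsymbol d')\ge F(\boldsymbol d^*)$. This completes the induction.

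b) Algorithm 1 performs only allowed merges. After each iteration, the ratios on the stack are strictly descending, so it carries out a merging sequence. There are $J$ pushes and at most $J-1$ merges, and every comparison either causes a merge or ends an iteration. The total work is $\mathcal O(J)$.

c) The final ratios in Algorithm 1 are strictly descending, so its blocks are exactly the maximal blocks of equal $d_j^*$. Hence (7) holds on them. A partition into blocks is determined by cutting a subset of the $J-1$ gaps between types, so there are $2^{J-1}$ partitions. Each partition $K_1,\dots,K_k$ occurs: take $B_j=1$ and $A_j=k+1-i$ for $j\in K_i$, and apply part a) with no merges. ∎

## Appendix D: Proof of Proposition 1

By Theorem 1 a), it suffices to show that allowed merges produce the output blocks and that their ratios are descending. We use the fact that the ratio of a union of disjoint blocks is a weighted average of their ratios, with positive weights.

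Let $P$ be a chosen prefix. Starting from its singletons, perform allowed merges inside $P$ until none is left. If several blocks remained, their ratios would be strictly descending. The first would then be a prefix with ratio greater than $R(P)$, contradicting the choice of $P$. So allowed merges produce $P$.

If $P'$ is the next block in the same run, the choice of $P$ gives $R(P\cup P')\le R(P)$, and hence $R(P')\le R(P)$.

In any other pair of adjacent output blocks, one block is a single type that belongs to no inversion, because the runs are maximal. Its ratio is at most that of every earlier type and at least that of every later type. This pair is therefore descending as well. ∎
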